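\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Eq}{Eq}
\DeclareMathOperator{\Und}{Und}
\DeclareMathOperator{\rf}{ref}

\begin{document}
\title{Generic Existence of Subgame-Perfect Equilibria with Fixed Finite or Continuum Action Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies whether dynamic games with almost perfect information need public randomization, or atomless moves of Nature, in order to have equilibria. We show that for generic payoffs they do not. Suppose that the action spaces and the distributions of Nature's moves are independent of the history, and that each action space is finite or is a compact metric space without isolated points. Then an exact subgame-perfect equilibrium exists for a residual set of continuous payoff functions in the supremum norm. The horizon may be finite or infinite, and Nature may have atoms or be absent. An oligopoly with a dominant firm illustrates the result.
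\end{abstract}

\section{Introduction}

Subgame-perfect equilibria exist in dynamic games with finitely many actions and continuous payoffs; see Selten (1965) and Fudenberg and Levine (1983). With compact action spaces, Harris (1985) and Hellwig and Leininger (1987) proved existence for deterministic continuous games of perfect information. Simultaneous moves change the picture. Harris, Reny and Robson (1995) constructed a two-stage continuous game with no subgame-perfect equilibrium. In that game one player picks a point of an interval, and the other three have two actions each.

The general existence theorems for this class of games rely on atomless randomness. Harris, Reny and Robson (1995) added a public signal to each stage. He and Sun (2015) showed that atomless moves of Nature serve the same purpose, even if they affect payoffs; see also Barelli and Duggan (2021). In both cases the randomness makes the expected continuation payoffs convex, so that the theorem of Simon and Zame (1990) applies. These results leave out simultaneous-move games that are deterministic or have discrete shocks. No theorem can cover all such games. The question is whether the counterexample is exceptional.

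We show that it is. Fix a game form whose action spaces and chance distributions do not depend on the history, and in which each action space is finite or compact metric without isolated points. Theorem~\ref{main} states that a subgame-perfect equilibrium exists for a residual set of continuous payoffs. The horizon may be infinite. The strategies are ordinary Borel behavior strategies, and they are exactly optimal after every history. The game form of Harris, Reny and Robson is covered. For a finite horizon, Proposition~\ref{density} allows Nature's moves to depend on the history through positive continuous densities, with reference measures that need not be atomless.

Genericity here is topological, and refers to the supremum norm. We make no claim about smaller payoff spaces, such as the smooth or the additively separable ones. Nor do we cover all weakly continuous transitions; in particular, the game form of Luttmer and Mariotti (2003) is outside our model.

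Other responses to nonexistence weaken optimality (Myerson and Reny, 2020), make observations noisy (Greinecker, Meier and Podczeck, 2026), or give up countable additivity (Khan, Pedersen and Stinchcombe, 2026). We keep the standard strategies and information. For static games, Wu and Jiang (1962) and Yu (1999) proved that equilibria are generically stable under payoff perturbations. In that setting existence is known in advance, and the equilibrium correspondence is closed. Neither holds here.

The difficulty is that one game has a continuum of subgames, and no perturbation removes the ties from all of them. At a tie, two actions with different continuations may merge, so that a player can no longer mix between the continuations. Our backward induction carries a selection of equilibrium payoffs that has at most two values along suitable paths of games. Consider a stage at which exactly one player has a continuum of actions. A small perturbation offers her copies of each action, and pays a premium for continuations that she can already secure. At a point with two continuations, one of them is then dominated, and no mixing between them is needed. The main work is to show that the two-value property passes to the preceding stage. When two players have a continuum of actions, we instead build a jointly controlled lottery into the payoffs. Finally, the selections for different horizons are made to approximate each other, which yields the infinite horizon case.

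Several ideas are borrowed. The scheme of backward induction, forward induction and passage to the infinite horizon follows Harris, Reny and Robson (1995) and He and Sun (2015). The use of nearby actions as messages is related to Manelli (1996), and jointly controlled lotteries come from Aumann and Maschler (1995). We also use the regular equilibria of Harsanyi (1973), semi-algebraic arguments as in Blume and Zame (1994), and nested covers as in Michael (1959).

Section~\ref{model} gives the model and the main result. Section~\ref{appl} contains an application, and Section~\ref{var} two variations. The main proofs are in the Appendix.

\section{Model and main result}\label{model}

There are $n\ge2$ players and stages $t=1,2,\ldots$. The set $H_0$ of starting points and the set $X_t$ of outcomes of stage $t$ are nonempty compact metric spaces. Each stage is of one of two kinds.
\begin{enumerate}
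\item At a players' stage, $X_t=\prod_iX_{ti}$, and the players simultaneously choose $x_{ti}\in X_{ti}$.
\item At a chance stage, Nature draws $x_t$ from a fixed Borel probability measure $\lambda_t$ on $X_t$.
\end{enumerate}
All past outcomes are observed. Let $H_t=H_0\times X_1\times\cdots\times X_t$, and give $H_\infty=H_0\times\prod_tX_t$ the product topology. The horizon is finite if $X_t$ is a singleton for all large $t$. A move of Nature that is simultaneous with those of the players can be placed just after them.

\begin{assum}[Finite or Perfect Action Spaces (FP)]
Each $X_{ti}$ is either finite or perfect, that is, without isolated points.
\end{assum}

The payoff function $u$ belongs to the Banach space $\cU=C(H_\infty,\R^n)$. A strategy of player $i$ consists of a Borel mapping from $H_{t-1}$ to the probability measures on $X_{ti}$ for each players' stage $t$.

\begin{defn}[SPE]
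A strategy profile is a subgame-perfect equilibrium if, after every finite history, each player's strategy maximizes her expected payoff against the strategies of the others.
\end{defn}

A subset of $\cU$ is residual if it contains a countable intersection of dense open sets.

\begin{thm}\label{main}
If the game form above satisfies the FP condition, then the set of $u\in\cU$ for which the game has a subgame-perfect equilibrium is residual in $\cU$.
\end{thm}

The equilibrium payoffs can also be selected in a regular way.

\begin{prop}\label{uhc}
Under the FP condition, for every $u$ in a residual subset of $\cU$ there are nonempty and compact valued, upper hemicontinuous correspondences $Z_t$ from $H_{t-1}$ to $\R^n$ such that each $v\in Z_t(h)$ is a subgame-perfect equilibrium payoff of the subgame $h$.
\end{prop}

\section{Dynamic oligopoly with a dominant firm}\label{appl}

In each period $t$, a demand shock $s_t$ is drawn from a fixed distribution on a finite set and is observed. Firm 1 then chooses an output in $[0,1]$. At the same time, each other firm decides whether to run a plant of fixed capacity. The price $P_t$ depends continuously on the shocks and industry outputs of all periods up to $t$, so prices may be sticky. Firm $i$ receives
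$$u_i=\sum_{t\ge1}\delta_i^{t-1}\big[P_tq_{ti}-c_{ti}(q_{ti},s_t)\big],$$
where $q_{ti}$ is its output, $0\le\delta_i<1$, and the prices and the continuous costs $c_{ti}$ are uniformly bounded.

The shocks are atomic, and each period combines an interval with binary choices, as in the example of Harris, Reny and Robson (1995). The FP condition holds and $u\in\cU$. Theorem~\ref{main} gives the following.

\begin{coro}
For every $\epsilon>0$ there is a continuous, history-dependent adjustment of total profits, smaller than $\epsilon$ on every play, after which the market has a subgame-perfect equilibrium. Such adjustments are residual in the $\epsilon$-ball of $\cU$.
\end{coro}

\section{Variations of the main result}\label{var}

\subsection{History-dependent transitions}

Suppose that the horizon is finite, and that at each chance stage Nature's move has a continuous density $\varphi_t(h_{t-1},x_t)>0$ with respect to $\lambda_t$.

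\begin{prop}\label{density}
If such a finite-horizon game form satisfies the FP condition, then it has a subgame-perfect equilibrium for a residual set of $u\in\cU$.
\end{prop}

Indeed, multiplication by $\prod_t\varphi_t$ is a homeomorphism of $\cU$. In each subgame, the expected value of $u\prod_t\varphi_t$ under the measures $\lambda_t$ is a positive multiple of the expected value of $u$ under the given transitions. The multiple does not depend on the strategies, so Theorem~\ref{main} applies.

\subsection{Families of games}

Replacing $H_0$ by $K\times H_0$ shows that nonexistence can be avoided by a whole family of games at once, whatever its dimension.

\begin{coro}
Let the game form of Section~\ref{model} satisfy the FP condition, and let $K$ be a compact metric space. For a residual set of continuous maps from $K$ to $\cU$, every game in the image has a subgame-perfect equilibrium.
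\end{coro}

\section{Appendix}

\subsection{Technical preparations}

Finite-dimensional spaces carry the maximum norm, and $B(e,r)$ denotes an open ball. Let $E_t=C(\prod_{k\ge t}X_k,\R^n)$, and let $E^T_t$ be the subspace of functions that depend only on the stages up to $T$. Thus $E_t^T=C(X_t,E_{t+1}^T)$ for $t\le T$, and $E^T_{T+1}=\R^n$. For $h\in H_{t-1}$, write $u_h=u(h,\cdot)\in E_t$. Fix a reference outcome at each stage, and let $\rf(e)\in\R^n$ be the value of $e\in E_t$ along the reference outcomes.

A closed subset $F$ of a Banach space $E$ is \emph{negligible} if, for every compact metric space $K$, the continuous maps $K\to E\setminus F$ are dense in $C(K,E)$. (These are the $Z$-sets of infinite-dimensional topology.) The maps avoiding a countable union of negligible sets form a dense $G_\delta$.

Let $E$ be some $E_t^T$, or a finite power of it, and let $\R^m$ be its subspace of constants. A \emph{rule} on $E$ is a nonempty valued correspondence $V$ from $E$ to $\R^m$ with closed graph, such that
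$$|v|\le\|e\|\ \text{ for } v\in V(e),\qquad V(e+c)=V(e)+c\ \text{ for }c\in\R^m .$$
A rule is compact valued and upper hemicontinuous. A point $e$ is \emph{plain} if $V(e)$ is a singleton. Let $V_*$ be the correspondence obtained by closing the part of the graph of $V$ that lies over the plain points.

\begin{defn}
A rule $V$ is \emph{tame} if $V=V_*$, and any two plain points of an open ball can be joined in that ball by a path along which $V$ has at most two values.
\end{defn}

For a tame rule, such paths are dense in $C([0,1],E)$. An \emph{$\eta$-triple point} is a point with three values at mutual distances at least $\eta$. These points form a closed set.

\begin{lem}\label{crit}
\begin{enumerate}
\item A finite product of tame rules is tame.
\item Let $V$ be a rule. Suppose that for each $\eta>0$ the points with $\operatorname{diam}V(e)<\eta$ are dense, and so are the paths without $\eta$-triple points. Then $V_*$ is a tame rule.
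\end{enumerate}
\end{lem}

\begin{proof}
For (1), move one coordinate at a time. In (2), the plain points are dense by Baire's theorem, so $V_*$ is a rule contained in $V$. Fix two plain points of $V_*$ in a ball. The paths joining them in the ball form a Baire space. Those without $\eta$-triple points of $V_*$ form an open set. It is dense, since an approximating path can be joined to the two endpoints by short segments. Now intersect over $\eta=1/k$.
\end{proof}

An equilibrium of a finite game is \emph{regular} if every best reply is used, and the indifference equations have a nonsingular Jacobian on the face determined by the supports. Such an equilibrium survives the splitting of actions.

\begin{lem}\label{split}
Let $\sigma$ be a regular equilibrium of a finite game $g$. Replace each action $s_i$ in its support by a compact metric cell, and delete the other actions. Let $p_i\ge0$ be continuous, with a zero in each cell of player $i$. Let $g'$ be a continuous game with $|g_i'(x)-g_i(s)+p_i(x_i)|\le\delta$ whenever $x$ lies in the cells of $s$. For small $\delta$, the game $g'$ has an equilibrium whose cell probabilities are within $O(\delta)$ of $\sigma$, and which uses only actions with $p_i\le2\delta$.
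\end{lem}

\begin{proof}
Let $F=0$ be the indifference equations of $g$. The map $F$ has a local inverse near $F(\sigma)=0$. Given cell probabilities $\sigma'$ and distributions $\mu$ within the cells, let $F'(\sigma',\mu)$ be the corresponding differences between the best payoffs available in the cells under $g'$. It is continuous, and $|F'(\sigma',\mu)-F(\sigma')|\le2\delta$. Send $(\sigma',\mu)$ to the pairs formed by $F^{-1}(F(\sigma')-F'(\sigma',\mu))$ and any distributions on the best actions of the cells. The Kakutani--Fan--Glicksberg theorem gives a fixed point. There $F'=0$, so it is the required equilibrium.
\end{proof}

\subsection{Static games with a compact menu}\label{menus}

In this subsection the players other than 1 have finite action spaces, with product $A$. Their mixed profiles are denoted by $\beta$. A \emph{row} is a vector $q=(q_i(a))_{i,a}\in\R^{n|A|}$. A row $q$ \emph{dominates} $q'$ if $q_1(a)>q_1'(a)$ for all $a$. A set of rows \emph{covers} $q'$ if it contains $q'$ or a row dominating it. The row $\one$ pays one unit to player 1 and zero to the others.

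A \emph{menu} is a nonempty compact set $\Omega$ of rows. Menus carry the Hausdorff metric. Let $\Eq(\Omega)$ be the set of mixed equilibrium payoffs when player 1 chooses from $\Omega$. The correspondence $\Eq$ has a closed graph. Let $\Und(\Omega)$ be the compact set of rows of $\Omega$ that are not dominated within $\Omega$. It covers $\Omega$.

Fix $z\in\R^n$ with algebraically independent coordinates. A finite menu is \emph{generic} if the coordinates of its rows are algebraically independent over $\mathbb Q(z)$. For a generic menu $M$, let $\nu(M)$ be the point of $\Eq(M)$ nearest to $z$ in Euclidean distance. (Its uniqueness is checked in Step 2 below.) Define
$$N(\Omega)=\{\lim_k\nu(M_k)\colon M_k\to\Omega,\ M_k\text{ generic}\}\subseteq\Eq(\Omega).$$
Then $N$ is nonempty and compact valued, and upper hemicontinuous. Moreover,
\begin{equation}\label{und}
N(\Omega)=N(\Omega')\quad\text{if the menu }\Omega'\subseteq\Omega\text{ covers }\Omega .
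\end{equation}
It is enough to check this for $\Omega'=\Und(\Omega)$. If $M_k\to\Omega$, the rows of $M_k$ outside any fixed neighborhood of $\Omega'$ are eventually dominated and can be deleted. If $M_k\to\Omega'$, generic dominated rows approximating $\Omega\setminus\Omega'$ can be added. Neither operation changes $\nu$.

\begin{lem}\label{rise}
Let $M\cup\{q\}$ be generic, with $q\notin M$. For every $\tau\in\R$, the set $N(M\cup\{q+\tau\one\})$ has at most two points. For $\tau=0$ it is $\{\nu(M\cup\{q\})\}$.
\end{lem}

\begin{proof}
Let $g$ be the game with menu $M\cup\{q+\tau\one\}$, and denote the last row by $*$. Call the coordinates of $M\cup\{q\}$ the \emph{data}, and let $\mathbb F$ be the field they generate. The partial derivative with respect to a datum extends to a derivation $\partial$ of the field $\R$. If $\tau$ is transcendental over $\mathbb F$, we choose the extensions with $\partial\tau=0$.

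\medskip
Step 1. A \emph{multiplier} at an equilibrium $\sigma=(\mu,\beta)$ is a family of real weights $y_i(a_i)$, vanishing off the best replies and summing to zero for each $i$, such that
$$\sigma'\mapsto\sum_i\sum_{a_i}y_i(a_i)\,g_i(a_i,\sigma'_{-i})$$
has zero derivative at $\sigma$ along the face of $\sigma$. By counting dimensions, $\sigma$ is regular exactly when it has no nonzero multiplier.

The displayed sum vanishes at $\sigma$. Apply to this identity the derivation for the datum indexed by $(i,a_i,a_{-i})$. The terms in $\partial y$ cancel because best replies have equal payoffs. The terms in $\partial\sigma$ cancel because $\partial\sigma$ is tangent to the face. What remains is
\begin{equation}\label{mult}
y_i(a_i)\,\sigma_{-i}(a_{-i})+y_1(*)\,\partial\tau=0 .
\end{equation}
Hence a nonzero multiplier has $y_1(*)\ne0$, and is unique after the normalization $y_1(*)=1$. If $\tau$ is zero or transcendental over $\mathbb F$, all equilibria are regular. In general, the data $q_1(a)$ give $\beta(a)=-\partial\tau$. So all irregular equilibria have the same $\beta$.

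\medskip
Step 2. The regular equilibria are isolated points of a semi-algebraic set. Their payoffs therefore form a finite set $F$, with coordinates algebraic over $\mathbb F(\tau)$. A menu near $g$ consists of one cluster around each row. By Lemma~\ref{split}, it has equilibrium payoffs near every point of $F$.

Suppose that all equilibria are regular. Then $N(g)$ consists of points of $F$ nearest to $z$. If $\tau$ is algebraic over $\mathbb F$, there is only one, because two distinct points algebraic over $\mathbb F$ cannot be equidistant from $z$. If $\tau$ is transcendental, there are at most two. Indeed, three points equidistant from $z$ are not collinear. They would force $z$ to have transcendence degree at most $n-2$ over $\mathbb F(\tau)$, whereas this degree is at least $n-1$.

Now suppose that there are irregular equilibria, so that $\tau$ is algebraic over $\mathbb F$. Let $\beta$ be their common profile, and let $\Lambda$ be the polytope of all $\mu$ such that $(\mu,\beta)$ is an equilibrium. If $\Lambda$ is a point, then $N(g)$ can contain only its payoff and the nearest point of $F$. We may thus assume that $\dim\Lambda\ge1$. All points of $\Lambda$ then give irregular equilibria.

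\medskip
Step 3. If $y_i\ne0$ for some $i\ne1$ at a point of $\Lambda$, then (\ref{mult}) would determine $\mu$ uniquely. So only $y=y_1$ is nonzero, and by (\ref{mult}) it is constant on $\Lambda$. Also by (\ref{mult}), $\partial\tau\ne0$ only for the data $r_1(a)$ with $y(r)\beta(a)\ne0$. Call these data \emph{active}. The minimal polynomial of $\tau$ involves only active data. Thus $\beta$ and $y$ have coordinates in the field $\mathbb K$ generated by $\tau$ and the active data. The other data are algebraically independent over $\mathbb K$.

Let $R$ be the set of rows that are best replies to $\beta$. Then $y(r)\ne0$ for each $r\in R$, since otherwise the tie between $r$ and $*$ would be a relation over $\mathbb K$ among inactive data. Let $d$ be the dimension of the face of $\beta$. In the simplex on $R$, the polytope $\Lambda$ is defined by $d$ linear equations and one linear inequality for each unused action of the players $i\ne1$. The coefficients are algebraically independent over $\mathbb K$. Hence any $|R|$ forms chosen among these and the coordinates $\mu(r)$ are linearly independent. In particular, $|R|\ge d+2$.

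Let $L$ be the derivative of $(r_1(\cdot))_{r\in R}$ at $\beta$ along its face, taken modulo the constant vectors of $\R^R$. Every vector with zero sum that annihilates the image of $L$ is a multiplier. The uniqueness of $y$ now shows that $|R|=d+2$, and that $L$ is injective with image $y^\perp$. Thus $\Lambda$ is a segment. At each endpoint $k=0,1$ exactly one inequality is tight. Either a row $r^k\in R$ has weight zero, or an unused action $a^k$ of another player is a best reply.

\medskip
Step 4. Take a generic menu $M'$ near $g$. Let $\phi_r(\beta')$ be the best payoff of player 1 in the cluster of $r$, extended to signed weights $\beta'$ by the multilinear formula. For $\beta'$ near $\beta$ in its face and $x$ near zero, define $\Psi_k(\beta',x)\in\R^R$, modulo constants, as follows. If endpoint $k$ involves a row $r^k$, add $x$ to the $r^k$ coordinate of $(\phi_r(\beta'))_{r\in R}$. If it involves an action $a^k$, evaluate $(\phi_r)_{r\in R}$ after moving weight $x$ to $a^k$ from a fixed used action of the same player.

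As $M'\to g$, the functions $\phi_r-r_1$ and their local Lipschitz constants tend to zero. So, near $(\beta,0)$, the map $\Psi_k$ differs from $L(\beta'-\beta)+xw_k$ by a small map with a small Lipschitz constant, where $w_k$ is a fixed vector. We have $y\cdot w_k\ne0$. For a row this number is $y(r^k)$, and for an action it is a nonconstant affine function of inactive data. Hence $\Psi_k$ has a unique zero $(\beta^k,x_k)$ near $(\beta,0)$, which tends to $(\beta,0)$ as $M'\to g$. Since $\Psi_0(\cdot,0)=\Psi_1(\cdot,0)$,
$$L(\beta^0-\beta^1)+x_0w_0-x_1w_1=o(|\beta^0-\beta^1|+|x_0|+|x_1|).$$
The injectivity of $L$ gives $|\beta^0-\beta^1|=O(|x_0|+|x_1|)$. Multiplying by $y$, we find that $x_0\,y\cdot w_0$ and $x_1\,y\cdot w_1$ have the same sign.

If $x_k\ge0$, then $M'$ has an equilibrium near endpoint $k$. To obtain it, use the profile that appears in $\Psi_k(\beta^k,x_k)$, take a best row from each cluster, and solve for $\mu$ the perturbed nonsingular linear system that defines the endpoint. This equilibrium would be irregular if $x_k=0$, so $x_k\ne0$ by Step 1. Conversely, an equilibrium of $M'$ near $\Lambda\times\{\beta\}$ gives a zero of some $\Psi_k$ with $x\ge0$, and $x>0$ is possible only near endpoint $k$.

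Along a sequence $M'\to g$ on which $x_0$ has a fixed sign, $\Eq(M')$ therefore converges to the union of $F$ and the payoffs at the endpoints with $x_k>0$. This set is determined by the sign of $x_0$. Its points are algebraic over $\mathbb F$, so it has a unique point nearest to $z$. The two signs give at most two points of $N(g)$.
\end{proof}

The next lemma shows how player 1 can be offered new rows one cluster at a time. We call the path that it provides a \emph{ladder}.

\begin{lem}\label{ladder}
Let $V$ be a tame rule whose values are rows. Let $e$ be plain, $J\subseteq B(e,r)$ compact, $M^0$ generic or empty, and $\epsilon,\eta>0$. There exist
\begin{itemize}
\item a path $\gamma$ in $B(e,r+2\epsilon)$, starting at $e+c$ for a constant $|c|\le\epsilon$;
\item rows $q^1,\ldots,q^L$, called tops, which $\gamma$ reaches in this order at plain points, such that $M^0\cup\{q^1,\ldots,q^L\}$ is generic;
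\item closed balls $B^1,\ldots,B^L$ of rows, of diameter less than $\min(\epsilon,\eta)$, with $V(\gamma(0))\subseteq B^1$,
\end{itemize}
with the following properties, where $M^l=\{q^1,\ldots,q^{l-1}\}$ for $l\ge1$.
\begin{enumerate}
\item Each row of $V(J)$ is dominated by a top. Whenever a top is reached, and also at the end, the tops reached so far cover all rows met so far.
\item At each time $s$ after top $l-1$ (if any) and before top $l$, either
\begin{enumerate}
\item $\gamma(s)$ is plain, with a row $q^l+\tau\one$ that together with $M^l$ covers $V(\gamma[0,s])$; or
\item $M^l$ covers $V(\gamma[0,s])\setminus B^l$.
\end{enumerate}
\item For each $M\subseteq M^0$ and each $l$, the union of $N(M\cup M^l\cup R)$ over all menus $R\subseteq B^l$ has diameter less than $\eta$.
\item For each $s$, the rows of $V(\gamma(s))$ that are not dominated by a top already reached form a set of diameter less than $\eta$.
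\end{enumerate}
\end{lem}

\begin{proof}
By tameness there is a path $\pi$ in $B(e,r)$, starting at $e$, along which $V$ has at most two values, and whose rows come within $\epsilon/8$ of every row of $V(J)$. Let $s_1=0$, and let $p^1$ be the row at $e$. Let $s_l$ be the first time at which $V(\pi(s))$ has a row at distance at least $\epsilon/4$ from $\{p^1,\ldots,p^{l-1}\}$. Let $p^l$ be a farthest row at that time. By compactness, the process stops after some number $L$ of steps.

For $l\ge2$, one of the at most two rows at time $s_l$ is a limit of earlier rows. Consequently,
\begin{equation}\label{old}
\text{each row of }V(\pi[0,s_l])\setminus\{p^l\}\text{ is within }\epsilon/4\text{ of }\{p^1,\ldots,p^{l-1}\}.
\end{equation}

Choose $c$ with $|c|<\epsilon/8$ whose coordinates are algebraically independent over those of $z$, $M^0$ and all the $p^l$. The ladder follows $\pi+c$, and makes the following excursion at each $s_l$.

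The menus $M\cup M^l\cup\{p^l+c\}$ are generic. By Lemma~\ref{rise} and upper hemicontinuity, (3) holds for a ball $B^l$ with center $p^l+c$ and a sufficiently small radius $\rho<\min(\epsilon,\eta)/8$. Since $V=V_*$, there is a plain point $e^l$, arbitrarily near $\pi(s_l)+c$, whose row is within $\rho/4$ of $p^l+c$. We take it so near that all rows on the segment between the two points are within $\rho/4$ of $V(\pi(s_l))+c$. After a tiny translation of $e^l$, the row $q^l$ at $e^l+\epsilon\one$ is algebraically independent over all earlier choices. The excursion goes straight to $e^l$, rises straight to $e^l+\epsilon\one$, and returns the same way.

The top $q^l$ dominates all rows within $\epsilon/2$ of $p^l+c$, and all rows below it on the rise. Together with (\ref{old}), this gives (1) and (4). It also gives (2b) until the rise reaches height $3\rho/4$. From then on, the rising row dominates all rows within $\rho/4$ of $p^l+c$, so (2a) holds.
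\end{proof}

\subsection{Proofs of Theorem~\ref{main} and Proposition~\ref{uhc}}

\subsubsection{Backward induction}

A players' stage has \emph{type} 0, 1 or 2 if the number of perfect action spaces is zero, one, or at least two. Fix a stage $t$, and write $X=X_t$. Let $Q$ be a nonempty valued correspondence from $X$ to $\R^n$ with compact graph. Denote by $Q_i^+$ and $Q_i^-$ the largest and smallest $i$-th coordinates of its values.

At a stage of type 1, let player 1 be the one with the perfect action space $Y$. Then $X=Y\times A$, and $Q$ offers at $x\in Y$ the set of rows $\prod_{a\in A}Q(x,a)$. A menu is \emph{admissible} if it lies in the union of these sets and meets each of them.

\begin{defn}
A vector $v$ is \emph{supported} by $Q$ if the following holds.
\begin{enumerate}
\item Chance: $v=\int q\,d\lambda_t$ for a Borel selection $q$ of $Q$.
\item Type 0: $v$ is an equilibrium payoff of some selection of $Q$.
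\item Type 1: $v\in\Eq(\Omega)$ for some admissible menu $\Omega$. In addition, there is no \emph{collision}: no action $x\in Y$ offers two distinct rows of $\Und(\Omega')$ for any admissible $\Omega'$.
\item Type 2: $v$ comes with a mixed profile $\alpha$, its \emph{tag}, such that
\begin{equation}\label{tag}
\int Q_i^+(x_i,\cdot)\,d\alpha_{-i}\le v_i\le\int Q_i^-\,d\alpha\qquad\text{for all }i\text{ and }x_i .
\end{equation}
\end{enumerate}
\end{defn}

Let $V$ and $V'$ be rules on spaces $E\subseteq E'$, and let $C\subseteq E$ be compact. We say that $V'$ is \emph{$(r,\epsilon)$-close} to $V$ on $C$ if the graph of $V'$ over the $r$-neighborhood of $C+\R^n$ lies within $\epsilon$ of the graph of $V$ over $C+\R^n$. Tags are included in this comparison wherever they are defined.

\begin{prop}\label{back}
Let $V$ be a tame rule on $E=E^T_{t+1}$, and let $P=C(X,E)=E_t^T$.
\begin{enumerate}
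\item There are a tame rule $\hat V$ on $P$ and a set $P^\circ=P^\circ+\R^n$, whose complement is a countable union of negligible sets, such that each $v\in\hat V(G)$ is supported by $V\circ G$ when $G\in P^\circ$. For type 2, the tagged graph over each compact subset of $P^\circ$ is compact.
\item This choice can be made with the following property. For each compact $C\subseteq P^\circ$ and $\epsilon>0$ there is $\epsilon'>0$, and for each $r'>0$ there is then $r>0$, such that the following holds for all $T'\ge T$. If a tame rule $V'$ on $E^{T'}_{t+1}$ is $(r',\epsilon')$-close to $V$ on $\bigcup_{G\in C}G(X)$, then the construction for $V'$ can be carried out so that $\hat V'$ is $(r,\epsilon)$-close to $\hat V$ on $C$.
\end{enumerate}
\end{prop}

\begin{proof}
In the first three cases we define a rule $\Phi V$, verify the hypotheses of Lemma~\ref{crit}(2), and put $\hat V=(\Phi V)_*$. We also show that $\hat V=\Phi V$ on $P^\circ$.

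\medskip
\textbf{Case 1: chance.} Let $\Phi V(G)=\int V\circ G\,d\lambda_t$. Its graph is closed by Fatou's lemma in several dimensions. This states that, for uniformly bounded correspondences into $\R^n$, limits of integrals belong to the integral of the pointwise upper limit (Hildenbrand, 1974, Section D.II).

Given a path of maps $G$ and $\delta>0$, choose finitely many disjoint compact subsets of $X$, of small diameter and of total measure more than $1-\delta$. Each should be a singleton or have measure less than $\delta$. Using cutoff functions, perturb the path so that $G$ has a constant value $e^l$ on the $l$-th set. By Lemma~\ref{crit}(1), we can arrange that $\prod_lV(e^l)$ has at most two points at all times. Then $\Phi V(G)$ lies within $O(\delta)$ of two points. If every $e^l$ is plain, it lies within $O(\delta)$ of one point. So Lemma~\ref{crit}(2) applies.

Given a selection $q$ of $V\circ G$, Lusin's theorem lets us choose the sets so that $q$ varies little on each. We can then take plain points $e^l$ near the values of $G$, with $V(e^l)$ near the values of $q$. This shows that $\hat V=\Phi V$, and we put $P^\circ=P$.

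\medskip
\textbf{Case 2: type 0.} The product rule $V^X$ is tame, with values in the space $\R^D$ of games on $X$. The lexicographically smallest equilibrium payoff is a semi-algebraic function on $\R^D$. The points near which it is continuous form a dense open semi-algebraic set $R$. Let $N_0$ be obtained by closing its graph over $R$.

The part added by this closure has dimension less than $D$ (Bochnak, Coste and Roy, 1998, Chapter 2). So $N_0$ is finite valued outside a set of codimension two. Outside another such set, the complement of $R$ is locally a smooth hypersurface, and the limits from either side form a connected set. Thus $N_0$ has at most two values outside a semi-algebraic set $S$ of codimension at least two.

Put $\Phi V=N_0\circ V^X$. A small translation moves the value at a plain point of $V^X$ to any nearby game in $R$. Hence $\Phi V=(\Phi V)_*$, and we put $P^\circ=P$.

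Take a path along which $V^X$ has at most two values. At each of its points, a small constant $c\in\R^D$ moves both values into $R$. On some ball around the point, translation by $c$ therefore avoids the $\eta$-triple points of $\Phi V$. Cover the path by a finite chain of such balls, and choose a plain point of $V^X$ in each consecutive intersection. Follow the translated segments between these points. At each of them, change the constant along a short path that keeps the value outside $S$. The new path has no $\eta$-triple point.

\medskip
\textbf{Case 3: type 1.} Write $V$ also for the product rule on $E^A$, and regard $G$ as a map from $Y$ to $E^A$. If $\rf(G)=0$, let $\Phi V(G)$ be the union of $N(\Omega)$ over the admissible menus $\Omega$ of $V\circ G$. Extend this by translation. The result is a rule, because limits of admissible menus are admissible. In what follows we may assume that $\rf(G)=0$.

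\smallskip
Step 1: inserting ladders. Let $(G_\theta)_{\theta\in K}$ be a continuous compact family, and let $\epsilon,\eta>0$. Choose finite open covers $(K_k)$ of $K$ and $(Y_j)$ of $Y$, and plain points $e_{kj}$, such that $\|G_\theta(x)-e_{kj}\|<\epsilon$ on $\overline K_k\times\overline Y_j$. Let $J_{kj}$ be the compact union of the segments from these points $G_\theta(x)$ to the points $e_{kj}+c$ with $|c|\le\epsilon$. Construct ladders $\gamma_{kj}$ one after another, with $e=e_{kj}$,
$$J=\bigcup\{J_{k'j}\colon K_{k'}\cap K_k\ne\emptyset\},$$
and $M^0$ the set of all earlier tops. We can take $r=O(\epsilon)$.

Every nonempty open subset of $Y$ contains a Cantor set. So there are continuous surjections $\psi_{kj}\colon Y\to[0,2]$ with disjoint supports, the support of $\psi_{kj}$ lying in $Y_j$ and missing the reference action. Take continuous \emph{lengths} $\ell_{kj}\colon K\to[0,2]$ that vanish outside $K_k$. We require that each $\theta$ have a \emph{complete} index $k$, meaning that $\ell_{kj}(\theta)=2$ for all $j$. On the support of $\psi_{kj}$, put $s=\min(\psi_{kj}(x),\ell_{kj}(\theta))$ and
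$$G'_\theta(x)=\begin{cases}(1-s)G_\theta(x)+s\gamma_{kj}(0),&s\le1,\\ \gamma_{kj}(s-1),&s\ge1.\end{cases}$$
Elsewhere put $G_\theta'=G_\theta$. Then $\|G'_\theta-G_\theta\|=O(\epsilon)$ and $\rf(G'_\theta)=0$.

The image of $G'_\theta$ contains the arcs $\gamma_{kj}[0,\ell_{kj}(\theta)-1]$ for $\ell_{kj}(\theta)\ge1$. An admissible menu contains the row at each plain point of these arcs, and in particular each top reached. All rows at the remaining points of the image are dominated by the tops of a complete index.

\smallskip
Step 2: collisions. The maps $G$ that have a collision between rows at distance at least $\eta$ form a closed set. By Lemma~\ref{ladder}(4), the family $G'_\theta$ avoids it. So this set is negligible.

\smallskip
Step 3: tameness. Let $K=[0,1]$. Take the $K_k$ to be a chain of intervals in which only neighbors meet, and whose first and last indices are even. Construct the ladders for even $k$ first. For odd $k$, proceed in the order of $j$, and add the arcs of $\gamma_{k-1,j}$ and $\gamma_{k+1,j}$ to $J$.

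Choose the lengths as follows when crossing an overlap from its even side to its odd side. First keep the even index complete, and raise the lengths of the odd index to 2, one $j$ at a time in the order of construction. Then lower the lengths of the even index to zero.

During the second phase, and outside the overlaps, the tops of one complete index cover every admissible menu. So $G'_\theta$ is plain, by (\ref{und}) and Lemma~\ref{rise}. During the first phase, let $M$ be the set of tops of the fully inserted ladders. It is a subset of the set $M^0$ used for the growing ladder. If no arc of that ladder is present yet, or if its last top has been reached, then $G'_\theta$ is again plain. In situation (2a) of Lemma~\ref{ladder},
$$\Phi V(G'_\theta)=N(M\cup M^l\cup\{q^l+\tau\one\}),$$
which has at most two points by Lemma~\ref{rise}. In situation (2b), each admissible $\Omega$ satisfies $N(\Omega)=N(M\cup M^l\cup(\Omega\cap B^l))$. By Lemma~\ref{ladder}(3), $\Phi V(G'_\theta)$ then lies in the union of $\{\nu(M\cup M^l)\}$ and a set of diameter less than $\eta$. Thus the path has no $\eta$-triple point, and Lemma~\ref{crit}(2) applies.

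\smallskip
Step 4: comparison of $\Phi V$ and $\hat V$. Consider the closed set of $G$ for which some $(G,v)$, $v\in\Phi V(G)$, has distance at least $\eta$ from the graph of $\hat V$. We show that it is negligible. Use Step 1 with $\epsilon$ much smaller than $\eta$. Fix $\theta$, an admissible menu $\Omega$ for $G_\theta'$, and $v\in N(\Omega)$. It suffices to find plain maps within $O(\epsilon)$ of $G_\theta'$ whose values tend to $v$.

Whenever a ladder ends in situation (2b) with $\Omega\cap B^l=\emptyset$, shorten it to its previous top. (Here $l\ge2$, since $\Omega$ contains the row at the start of the ladder.) Every row of $\Und(\Omega)$ still occurs on a remaining arc. Now subtract $\epsilon\chi(x)\one$, where $\chi\colon Y\to[0,1]$ is continuous, equals one on all the supports, and vanishes at the reference action. Call the resulting map $G^-$. Since the balls $B^l$ have diameter less than $\epsilon$, every row of $V(G^-(Y))$ is dominated by a row of $\Und(\Omega)$. By compactness, this holds with a uniform margin on a neighborhood of $G^-(Y)$.

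By (\ref{und}), there are generic menus $M\to\Und(\Omega)$ with $\nu(M)\to v$. Each $q\in M$ is the row at a plain point $e$ such that $e-\epsilon\one$ is near $G^-(x)$ for some $x$ in the supports. On a tiny set near $x$, insert as in Step 1 the segment to $e-\epsilon\one$, followed by the rise to $e$. When $M$ is close enough to $\Und(\Omega)$, it covers all the rows of the new map. This map is therefore plain, with value $\nu(M)$.

Let $P^\circ$ be the complement of the negligible sets in Steps 2 and 4, for $\eta=1,\frac12,\ldots$. This proves part (1) for type 1.

\medskip
\textbf{Part (2) in Cases 1--3.} Take $r=\min(r',\epsilon')$. Suppose that no $\epsilon'$ works. After translations, there are rules $V^k$, maps $G^k\to G\in C$, and values $v^k\in\Phi V^k(G^k)$ converging to some $v\notin\hat V(G)$, such that all limit points of the graphs of $V^k\circ G^k$ lie in the graph of $V\circ G$. Fatou's lemma, the closed graph of $N_0$, or the closed graph of $N$ then gives $v\in\Phi V(G)=\hat V(G)$. This is a contradiction.

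\medskip
\textbf{Case 4: type 2.} Let players 1 and 2 have perfect action spaces. Let $\Sigma$ be the compact metric space of mixed profiles, and define
$$\Delta(G,\alpha)=\max_{i,x_i}\left[\int(V\circ G)^+_i(x_i,\cdot)\,d\alpha_{-i}-\int(V\circ G)_i^-\,d\alpha\right].$$
This function is nonnegative and upper semicontinuous. Where it vanishes, all selections of $V\circ G$ have the same integral $v(G,\alpha)$. This integral satisfies (\ref{tag}), and is continuous on $\{\Delta=0\}$.

A \emph{$\delta$-version} of $G$ is a continuous game $g$ on $X$ such that each $g(x)$ lies in the convex hull of $V(B(G(x),\delta))$. An open set $O\subseteq\Sigma$ is \emph{stable} at $G$ if there are $\delta>0$ and a compact subset of $O$ in which every $\delta$-version has an equilibrium. The set $D(O)$ of such $G$ is open, and $D(\Sigma)=P$. A profile is stable if all its open neighborhoods are.

\smallskip
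\emph{Claim. Every compact family $(G_\theta)_{\theta\in K}$ in $D(O)$ can be approximated by a family $(G'_\theta)$ such that each $G_\theta'$ has a stable profile $\sigma\in O$ with $\Delta(G'_\theta,\sigma)=0$.}

\smallskip
Step 1: a lottery. For small $\epsilon>0$, choose a partition of unity $w_1,\ldots,w_L$ on $K\times X$ and plain points $e^l$, with $\|G_\theta(x)-e^l\|<\epsilon$ on the support of $w_l$. Each game $g^\theta=\sum_lw_l(\theta,\cdot)V(e^l)$ is an $\epsilon$-version of $G_\theta$, and so has an equilibrium in $O$.

Divide the circle $\R/\mathbb Z$ into consecutive arcs of lengths $w_l(\theta,x)$. Consider the function equal to $e^l$ on the $l$-th arc. For a large integer $m$, let $e(\theta,x,\xi)$ be its average over $[\xi,\xi+1/m]$. This is continuous in all arguments, and within $\epsilon$ of $G_\theta(x)$.

Cover $K$ by finitely many small compact sets $K_j$, with points $\theta_j\in K_j$. Approximate an equilibrium of $g^{\theta_j}$ in $O$ by empirical distributions on its supports, with the same sample size for all players. Replace each sample point of players 1 and 2 by $m$ nearby points of equal weight, labeled $0,1/m,\ldots,(m-1)/m$. Choose all these points distinct, also for different $j$. We obtain profiles $\sigma^j\in O$. We can ensure that each action used by player $i$ earns within $\epsilon$ of
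$$v_i^j=\max_{x_i}g_i^{\theta_j}(x_i,\sigma^j_{-i}).$$
Extend the labels to continuous real functions $\xi_1,\xi_2$, and let
$$G^1_\theta(x)=e(\theta,x,\xi_1(x_1)+\xi_2(x_2)).$$

Fix any player $i$ and any action $x_i$. At least one of players 1 and 2 is her opponent. Given that opponent's sample point and all other actions, the averaging interval runs uniformly through $m$ intervals that tile the circle. The sets $K_j$ and the groups of points can be taken so small that the endpoints of the arcs move by less than $1/m$ on them. Then, for all but $O(L)$ of the $m$ intervals, $G^1$ equals some $e^l$ on a neighborhood of $K_j\times\{x\}$. The frequency of each $l$ is within $O(1/m)$ of its weight.

For each of the exceptional profiles $s$ in the support of $\sigma^j$, change $G^1$ by $O(\epsilon)$ in a tiny neighborhood of $K_j\times\{s\}$, so that it too equals some $e^l$ on a smaller neighborhood. For any unilateral deviation from any $\sigma^j$, these changes affect a set of probability $O(L/m)$. Thus, for large $m$ and $\theta\in K_j$, every selection of $V\circ G^1_\theta$ gives the action $x_i$ a payoff within $\epsilon$ of $g_i^{\theta_j}(x_i,\sigma^j_{-i})$.

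\smallskip
Step 2: exact incentives. Choose disjoint closed neighborhoods (cells) of the actions used in $\sigma^j$, so small that $G^1_\theta$ is a fixed plain point on each product of cells for all $\theta\in K_j$. For players 1 and 2, take the cells disjoint also for different $j$. Let $f_i^j\ge0$ be continuous and zero outside the interiors of these cells. Let it have a unique maximum in each cell, at the action used, whose height raises the payoff of that action to $v_i^j+2\epsilon$. These heights lie in $[\epsilon,4\epsilon]$.

Pay player $i$ the bonus $\sum_j\chi_j(x_{i'})f_i^j(x_i)$. Here $i'\in\{1,2\}\setminus\{i\}$ is fixed, and the $\chi_j$ are cutoff functions with disjoint supports, equal to one on the cells of player $i'$ for $\sigma^j$. Now $\sigma^j$ is an equilibrium, and every action outside the interiors of the cells loses at least $\epsilon$.

Next we make $\sigma^j$ regular in the finite game on its supports. The Jacobian has one block of rows and columns per player, and the two largest blocks have equal size. A cyclic shift by this size is a permutation matrix with zero diagonal blocks. If it sends action $a$ of player $i$ to action $a'$ of player $k$, pay player $i$ the further amount $\zeta(1_{\{s_k=a'\}}-\sigma_k^j(a'))$ when she plays $a$. This preserves the equilibrium, and adds $\zeta$ times the permutation matrix to the Jacobian. For small $\zeta\ne0$ the sum is nonsingular. Make these payments constant on the products of cells, and extend them continuously with size at most $\epsilon/4$. This defines $G'$, and $\Delta(G'_\theta,\sigma^j)=0$ for $\theta\in K_j$.

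As $\delta\to0$, the $\delta$-versions of $G'_\theta$ converge uniformly on the products of cells. By Lemma~\ref{split}, their restrictions to the cells have equilibria converging to $\sigma^j$. By upper hemicontinuity and compactness, actions outside the cells remain unprofitable for small $\delta$. So $\sigma^j$ is stable, and the Claim follows.

\smallskip
Step 3: selection. Fix a countable base of $\Sigma$ that includes $\Sigma$. For a basic set $O$, let $D(O,k)$ be the open set of $G$ at which some basic set $O'$ is stable, has diameter less than $1/k$, and satisfies $\overline{O'}\subseteq O$ and $\Delta(G,\cdot)<1/k$ on $\overline{O'}$.

The set $D(O)\setminus D(O,k)$ is a countable union of closed sets. Each of them is negligible. To see this, apply the Claim to the part of a family that lies near the closed set, and multiply the perturbation by a cutoff function. Let $P^\circ$ be the complement of all these sets.

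By translation we may work in $P_0=\{G\in P^\circ\colon\rf(G)=0\}$. Choose a dense sequence of injective paths $\gamma_k$ in $P_0$. We construct locally finite open covers $\mathcal C_k$ of $P_0$, each member $U$ being labeled by a basic set $O_U$ that is stable on $\overline U$. Start with $P_0$ labeled by $\Sigma$. For $k\ge1$ we require the following.
\begin{itemize}
\item For some $U'\in\mathcal C_{k-1}$, we have $U\subseteq U'$ and $\overline O_U\subseteq O_{U'}$.
\item The diameter of $O_U$ is less than $1/k$, and $\Delta<1/k$ on $\overline U\times\overline O_U$.
\item Each point of $\gamma_k$ lies in at most two sets $\overline U$, and $\gamma_k(0)$ lies in only one.
\end{itemize}
By the definition of $P^\circ$, every point has a labeled neighborhood with the first two properties. To obtain the third, cover the arc by a chain of thin neighborhoods of short subarcs. Cover the remaining points by a locally finite family whose closures miss the arc.

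Define
$$W(G)=\bigcap_k\ \bigcup\{\overline O_U\colon U\in\mathcal C_k,\ G\in\overline U\}.$$
This correspondence has nonempty values and a closed graph over $P_0$. Its values are stable profiles with $\Delta=0$. Along $\gamma_k$ they lie in two sets of diameter less than $1/k$, and at $\gamma_k(0)$ in one. By Baire's theorem, $W$ is single valued on a dense set, and has at most two values along a dense set of paths.

Close the graph of $G\mapsto\{v(G,\alpha)\colon\alpha\in W(G)\}$, and extend it by translation. The closure adds nothing over $P^\circ$. Lemma~\ref{crit}(2) gives a tame rule $\hat V$ contained in it. The tags of $v\in\hat V(G)$ are the profiles $\alpha\in W(G)$ with $v(G,\alpha)=v$. This proves (1).

\smallskip
Step 4: part (2). We may assume that $C\subseteq P_0$. For each $G\in C$, take a tagged value $(v,\alpha)$. Choose a small basic neighborhood $O$ of $\alpha$, and a small $\delta$ that witnesses its stability. Since $\Delta(G,\alpha)=0$, we can also ensure that every selection of $x\mapsto V(B(G(x),\delta))$ has its integral near $v$ under every profile in $\overline O$.

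Finitely many balls $B(G^j,\delta_j/4)$ cover $C$. Let $\epsilon'=\min_j\delta_j/16$, and assume without loss of generality that $r'\le\epsilon'$. Suppose that $G'$ is within $r'/2$ of $C$ and within $\delta_j/2$ of $G^j$. Closeness and translation give
$$V'(B(G'(x),r'/2))\subseteq V(B(G^j(x),\delta_j))\qquad\text{for all }x .$$
So $O_j$ is stable at $G'$ for the rule $V'$. Begin Step 3 for $V'$ with the cover formed by the sets
$$\{G'\colon\operatorname{dist}(G',C)<r'/3,\ \|G'-G^j\|<\delta_j/3\},$$
labeled by $O_j$, and the set $\{G'\colon\operatorname{dist}(G',C)>r'/4\}$, labeled by $\Sigma$. Then (2) holds with $r=r'/10$.
\end{proof}

\subsubsection{Forward induction}

\begin{prop}\label{forward}
Let $u\in\cU$. For each $t$, let $Z_t$ be a nonempty valued correspondence with compact graph from $H_{t-1}$ to payoff vectors, which are tagged at stages of type 2. Suppose that each $v\in Z_t(h)$ is supported by $Z_{t+1}(h,\cdot)$, and that $|v-c|\le\|u_h-c\|$ for all $c\in\R^n$. Then the game has a subgame-perfect equilibrium, and each $v\in Z_t(h)$ is a subgame-perfect equilibrium payoff of the subgame $h$.
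\end{prop}

\begin{proof}
We choose mixed actions that are Borel in $(h,v)$, and continuations $w(h,v,x)\in Z_{t+1}(h,x)$ that are Borel in $(h,v,x)$. They are to form an equilibrium of the stage with expected payoff $v$.

For type 0, select from a correspondence with compact graph. For type 2, play a Borel selection of the tags. By (\ref{tag}), any Borel selection $w$ will do. For a chance stage, use the theorem of Mertens (2003), stated as Lemma 6 in He and Sun (2015). For a bounded, measurable, nonempty and compact valued correspondence into $\R^n$ depending on a parameter, it provides a selection with any prescribed attainable integral, jointly measurable in the parameter, the integral and the outcome.

For type 1, select an admissible menu $\Omega$, a profile $\beta$, and a lottery over $n|A|+1$ pairs $(x^l,q^l)$, where $q^l\in\Omega$ is offered at $x^l$. The lottery and $\beta$ should form an equilibrium of $\Omega$ with payoff $v$. Such objects exist by Carath\'eodory's theorem, and they form a correspondence with compact graph. After each $x\in Y$, use as the continuation a row of $\Omega$ offered at $x$ that maximizes $q_1(\beta)$. The measurable maximum theorem gives a Borel choice. No action of player 1 then earns more than $v_1$. At $x^l$, both the chosen row and $q^l$ are best replies in $\Omega$, and hence are undominated. As there is no collision, they are equal. So the lottery over the $x^l$ implements the equilibrium.

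Start from any Borel selection $v^1$ of $Z_1$, and put $v^{t+1}(h,x)=w(h,v^t(h),x)$. The associated mixed actions are Borel strategies. In every subgame, $(v_i^t)_t$ is a martingale under this profile, and a supermartingale under any deviation of player $i$. By the uniform continuity of $u$ and the assumed bound, $v^t$ converges uniformly to $u$. Hence the profile is subgame perfect. The same construction can be started from any $v\in Z_t(h)$.
\end{proof}

\subsubsection{Infinite horizon case}

A \emph{$T$-system} is a sequence of tame rules $V_t$ on $E_t^T$, $t\le T+1$, in which $V_{T+1}$ is the identity and $V_t=\hat V_{t+1}$ is given by Proposition~\ref{back}. A payoff function $u\in C(H_0,E_1^T)$ is \emph{good} for the system if, for every $t\le T$ and $h\in H_{t-1}$, the section $u_h$ belongs to the set $P^\circ$ of stage $t$. Since $C(H_0,E_1^T)=C(H_{t-1},E_t^T)$, the good payoffs are residual in this space. With Proposition~\ref{forward}, this already settles the finite horizon case.

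Let $u$ be good, and let $C_t=\{u_h\colon h\in H_{t-1}\}$. We need the following persistence property.

\begin{quote}
For each $\epsilon>0$ there is $r>0$ such that, for every $T'\ge T$, some $T'$-system is $(r,\epsilon)$-close to the given system on $C_t$ for all $t\le T+1$.
\end{quote}
To prove it, use Proposition~\ref{back}(2) to choose decreasing tolerances, going forward from stage 1. Then choose the radii, going backward from stage $T+1$. At that stage closeness is automatic, because every rule satisfies $|v-c|\le\|e-c\|$.

We now use the Banach--Mazur game on $\cU$. Two opponents alternately choose decreasing nonempty open sets. A set is residual if the second mover can force the intersection into it (Kechris, 1995, Theorem 8.33).

In round $k$, choose $T_k>T_{k-1}$ so large that the first mover's set contains a payoff function depending only on the stages up to $T_k$. Choose a $T_k$-system $(V_t^k)$. For $k>1$, take it from the persistence property of the previous round. Choose a good payoff function $u^k$ in the first mover's set, with sets of sections $C_t^k$.

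Next choose a positive $\epsilon_k<\epsilon_{k-1}/2$ with the following property. Let $t\le T_k$, $G\in C_t^k+\R^n$ and $v\in V_t^k(G)$. Let $Q$ be nonempty valued with compact graph, and satisfy
\begin{equation}\label{near}
Q(x)\subseteq V^k_{t+1}(B(G(x),7\epsilon_k))\qquad\text{for all }x .
\end{equation}
If the stage has type 1, then $Q$ has no collision between rows at distance at least $1/k$. If it has type 2, then $v$ and each of its tags satisfy (\ref{tag}) for $Q$ with error at most $1/k$. Such an $\epsilon_k$ exists by compactness, since a limit of violations would contradict the fact that $u^k$ is good. Let $r_k$ be the radius given by persistence for $\epsilon_k$. Answer with a ball around $u^k$, of radius less than $\min(r_k,1/k)$, whose closure lies in the first mover's set.

The balls shrink to a point $u=\lim_ku^k$. Let $Z^k_t(h)=V_t^k(u_h^k)$, with tags included. Along a subsequence, the graph of $Z_t^k$ converges in the Hausdorff metric for every $t$. The limit is the graph of a nonempty valued correspondence $Z_t$. We check the hypotheses of Proposition~\ref{forward}.

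The bound on $|v-c|$ passes to the limit. So do the support condition at chance stages (by Fatou's lemma), the support condition for type 0, and the existence of an admissible menu $\Omega$ with $v\in\Eq(\Omega)$ for type 1.

It remains to exclude collisions and to verify (\ref{tag}). Fix $k$ with $T_k\ge t$. Adding the errors of rounds $k,k+1,\ldots$ shows that each pair $(u_h,v)$ with $v\in Z_t(h)$ is within $2\epsilon_k$ of a point $(G,v')$ of the graph of $V_t^k$ over $C_t^k+\R^n$, tags included. The same holds at stage $t+1$. After a translation, it follows that $Q=Z_{t+1}(h,\cdot)$ satisfies (\ref{near}) for this $G$. For type 1, any collision is therefore between rows less than $1/k$ apart. For type 2, a tagged value within $2\epsilon_k$ of the given one satisfies (\ref{tag}) with error at most $1/k$. Let $k\to\infty$, and use the semicontinuity of $Q_i^+$ and $Q_i^-$. We conclude that there is no collision and that (\ref{tag}) holds exactly.

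Thus the payoff functions to which Proposition~\ref{forward} applies form a residual set. This proves Theorem~\ref{main} and Proposition~\ref{uhc}.

\end{document}
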